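# The Optimal Error of Transfer Learning in Gaussian Linear Regression: A Replica Formula for General Task Relations, and the Limits of Trans-Lasso Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp asymptotics are available for several transfer learning algorithms. We determine the benchmark for such algorithms: the smallest generalization error that any method can reach in linear regression with Gaussian covariates and noise.

Our main result is a replica-type formula valid for every joint prior on the tasks with bounded signal-to-noise ratios, every covariate shift, every dimension and every number of tasks. The only asymptotic requirement is that each task has many samples. The formula gives the mutual information, and brackets the sample-weighted Bayes error by the near-minimizers of a potential, up to a vanishing fraction of the total sample size.

For a fixed number of isotropic tasks in the proportional regime, we obtain exact minimax errors outside countably many target sample ratios. They are attained by one estimator without hyperparameters, which we do not claim to be efficient. For the common and individual support model we find the low-noise recovery threshold and error constant in closed form. We also exhibit sparse instances, with abundant source data and little noise, on which the generalized Trans-Lasso must transfer both support and values. Dropping either one multiplies the required target sample size by an arbitrarily large factor.

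## 1 Introduction

When data for a prediction task are scarce, it is natural to borrow from related datasets. In sparse regression this is often done in two stages, as in the Trans-Lasso (Bastani, 2021; Li et al., 2022) and the Pretraining Lasso (Craig et al., 2024). Okajima & Obuchi (2025) placed both in one family, the *generalized Trans-Lasso*. Given datasets $(A^{(k)},y^{(k)})_{k\le K}$ with target $k=1$, it computes

$$\hat x^{\rm 1st}\in\arg\min_x\ \tfrac12\sum_k\|y^{(k)}-A^{(k)}x\|^2+\lambda_1\|x\|_1,\tag{1}$$

$$\hat x^{\rm 2nd}\in\arg\min_x\ \tfrac12\|y^{(1)}-A^{(1)}(\kappa\hat x^{\rm 1st}+x)\|^2+\sum_i\big(\lambda_2+\Delta\lambda\,\mathbb I[\hat x^{\rm 1st}_i=0]\big)|x_i|,\tag{2}$$

and returns $\hat r=\kappa\hat x^{\rm 1st}+\hat x^{\rm 2nd}$. The hyperparameter $\kappa$ transfers values, and $\Delta\lambda$ transfers the support. From a replica calculation, they concluded that setting one of the two to zero usually costs little.

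Tuning within a family does not tell us how much the source data are worth, or how much of that worth the family extracts. We address these questions for Gaussian covariates and noise.

- Theorem 1 reduces multi-task regression, under any prior with bounded signal-to-noise ratios and large sample sizes, to Gaussian denoising at effective sample sizes.
- Theorem 2 gives the optimal error for deterministic coefficients, for finitely many isotropic tasks in the proportional regime.
- Theorem 3 evaluates this error at low noise in the model of Okajima & Obuchi.
- Theorem 4 gives instances of that model on which the one-hyperparameter strategies fail, and instances on which the whole family (1)–(2) is suboptimal by an unbounded factor.

### 1.1 Related Works

Optimality theory for transfer learning mostly concerns rates (Li et al., 2022; Chakraborty & Maity, 2026; Lim & Kolar, 2026). Exact risks of particular Lasso-based transfer estimators were proved by Wang et al. (2025). Baron et al. (2009) counted the measurements needed to recover *all* members of a jointly sparse ensemble without noise. Theorem 3 concerns one target, with sources that may be unrecoverable.

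For one task with i.i.d. coefficients, the optimal error was predicted by Tanaka (2002) and Guo & Verdú (2005). It was proved by Reeves & Pfister (2019) and Barbier et al. (2019, 2020). Zhu et al. (2017) gave a replica calculation for jointly sparse vectors. Reeves (2017a) proposed expressing such formulas for structured signals through their Gaussian-channel information. Proofs exist for particular structures, including multi-layer priors (Chen & Xia, 2023) and rotationally invariant matrices (Xu et al., 2025).

For fixed $K$ and i.i.d. rows, our formula has the form these works suggest. Their proofs use concentration properties of the prior and a bounded number of order parameters. Theorem 1 requires neither, and to our knowledge it is new even for $K=1$.

Several ingredients are borrowed. We add one measurement at a time as in Reeves & Pfister (2019), and use Gaussian limits of random projections (Diaconis & Freedman, 1984; Reeves, 2017b). Decorrelating a posterior by a little side information goes back at least to Montanari (2008). Obtaining concentration at a contact point is an idea from the Hamilton–Jacobi approach (Mourrat, 2021). Our additions are to let the contact point depend on the signal, and to control all tasks simultaneously by a coding inequality.

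## 2 Problem Setup

Task $k\le K$ has $M_k$ observations

$$y^{(k)}=A^{(k)}r^{(k)}+\sigma_k\xi^{(k)}.$$

The rows of $A^{(k)}\in\mathbb R^{M_k\times N}$ are $\mathcal N(0,\Sigma_k/N)$ with $\Sigma_k\succ0$. The noise $\xi^{(k)}$ is standard Gaussian, and $\sigma_k>0$. All rows and noises are independent of each other and of $R=(r^{(1)},\dots,r^{(K)})\in\mathbb R^{N\times K}$. We write $\mathcal D$ for the data, $\mathbf M=(M_k)_k$, $M=\sum_kM_k$ and $m=\min_kM_k$.

Let $x_k=\Sigma_k^{1/2}r^{(k)}/(\sigma_k\sqrt N)$, so that $\|x_k\|^2$ is the signal-to-noise ratio of task $k$. Whiten an estimate $\hat r$ to $\hat x_k$ in the same way. Its generalization error on an independent copy of dataset $k$ is

$$\epsilon_k=\frac1N\,\mathbb E\|\tilde y^{(k)}-\tilde A^{(k)}\hat r\|^2=\frac{M_k\sigma_k^2}{N}\big(1+\mathbb E\|\hat x_k-x_k\|^2\big).$$

**General setup.** The whitened coefficients $X=(X_1,\dots,X_K)$ have an arbitrary prior $P$ with $\|X_k\|\le B$ for every $k$, where $B\ge1$. The statistician knows $P$, $\Sigma_k$ and $\sigma_k$. The optimal excess error is

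$$e_k^*=\mathbb E\|X_k-\mathbb E[X_k\mid\mathcal D]\|^2 .$$

**High-dimensional setup.** Here $K$ and the $\sigma_k$ are fixed, $\Sigma_k=I$, and $M_k/N\to\alpha_k\in(0,\infty)$. The arrays $R$ are deterministic. The empirical law of their $N$ rows converges in the Wasserstein distance $W_2$ to a law $\mu$ on $\mathbb R^K$ with finite second moment.

The *common and individual support model* has disjoint index sets $\mathcal I(0),\dots,\mathcal I(K)$ with $|\mathcal I(k)|/N\to\pi_k$. All tasks share the same coefficients on $\mathcal I(0)$, and only task $k$ has nonzero coefficients on $\mathcal I(k)$. These values are i.i.d. standard Gaussian, and all other coefficients vanish. Almost every realization fits the high-dimensional setup.

## 3 Results of Sharp Asymptotic Analysis

### 3.1 Overview of the derivation

We exchange regression samples for direct noisy observations of the coefficients. Suppose the posterior error of a task concentrates at $e$. One more sample then carries about $\frac12\log(1+e)$ nats, while a small increase $dt$ in the precision of a direct observation carries $\frac12e\,dt$.

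Without concentration, this comparison still gives an upper bound on the information. For the lower bound we optimize the precisions separately for each signal. Optimality forces the error to concentrate for most tasks, and we exchange a sample of one such task at each step. Appendices A and B contain the proofs.

### 3.2 Potential and Generalization Error

For $\ell,t>0$, put

$$c(\ell,t)=\tfrac12\big[t-\ell-\ell\log(t/\ell)\big].$$

For vectors, $c(\ell,t)$ denotes the sum over coordinates.

**Definition 1 (Potential).** For $t\in[0,\infty)^K$, let $Q_x^t$ be the law of $(\sqrt{t_k}\,x_k+z_k)_{k\le K}$, where the $z_k$ are independent standard Gaussian vectors. Set $D_x(t)=\mathrm{KL}\big(Q^t_x\,\|\int Q^t_{x'}P(dx')\big)$. For $e\in[0,4B^2]^K$, define

$$F_x(e)=D_x(t)+c(\mathbf M,t),\qquad t_k=\frac{M_k}{1+e_k}.$$

The set of near-minimizers is $\mathcal E_\gamma(x)=\{e:F_x(e)\le\min F_x+\gamma M\}$.

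**Theorem 1 (General formula).** For every $B\ge1$ and $\gamma>0$ there is $m_0(B,\gamma)$ such that the following holds in the general setup whenever $m\ge m_0$. The mutual information satisfies

$$\Big|I(X;\mathcal D)-\mathbb E\min_eF_X(e)\Big|\le\gamma M.\tag{3}$$

For every set of target tasks $\mathcal S\subset\{1,\dots,K\}$,

$$\mathbb E\min_{e\in\mathcal E_\gamma(X)}\sum_{k\in\mathcal S}M_ke_k-\gamma M\ \le\ \sum_{k\in\mathcal S}M_ke_k^*\ \le\ \mathbb E\max_{e\in\mathcal E_\gamma(X)}\sum_{k\in\mathcal S}M_ke_k+\gamma M.\tag{4}$$

The threshold $m_0$ does not depend on $N$, $K$, the covariances or the prior. Thus (4) determines the average optimal error of the targets when they hold a nonvanishing share of the samples and the near-minimizers agree on that average.

In the high-dimensional setup the potential becomes finite-dimensional.

**Definition 2 (Limiting potential).** Let $i_\mu(s)$ be the mutual information between $\mathsf r\sim\mu$ and $(\sqrt{s_k}\,\mathsf r_k+\mathsf z_k)_{k\le K}$, with independent standard Gaussian $\mathsf z_k$. Set

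$$\Psi_\mu(s)=i_\mu(s)+\sum_kc(\alpha_k,\sigma_k^2s_k),\qquad s\in(0,\infty)^K .$$

Let $\epsilon^-(\mu)$ and $\epsilon^+(\mu)$ be the smallest and largest values of $\alpha_1^2/s_1$ over the global minimizers of $\Psi_\mu$.

Call an estimator *equivariant* if permuting the features permutes its output, in distribution. The generalized Trans-Lasso with symmetric tie-breaking is equivariant, whether it is tuned by cross-validation or by minimizing its true expected error.

**Theorem 2 (Optimal error without hyperparameters).** In the high-dimensional setup:

(a) Every equivariant estimator, even one that depends on $\mu$, has $\liminf\epsilon_1\ge\epsilon^-(\mu)$.

(b) There is one estimator, depending on neither $\mu$ nor the $\sigma_k$, that has $\limsup\epsilon_1\le\epsilon^+(\mu)$ for every $\mu$ and all noise levels.

(c) Let $\Theta_N$ be classes of arrays, invariant under row permutations, whose sets of empirical laws converge in the $W_2$-Hausdorff distance to a compact set $\mathcal C$. With the other parameters fixed, for all but countably many $\alpha_1$,

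$$\lim_{N\to\infty}\ \inf_{\hat r}\sup_{R\in\Theta_N}\epsilon_1=\sup_{\mu\in\mathcal C}\epsilon^-(\mu)=\sup_{\mu\in\mathcal C}\epsilon^+(\mu).$$

The infimum is over all estimators. In particular, $\epsilon^-(\mu)=\epsilon^+(\mu)$ for all but countably many $\alpha_1$.

### 3.3 Interpretation of the minimizers

The number $t_k=M_k/(1+e_k)$ is the effective sample size of dataset $k$. The unexplained part of the signal acts as extra noise, so an improvement on one task makes its samples more useful to the others. Stationary points of $\Psi_\mu$ solve the equations of state

$$s_k=\frac{\alpha_k}{\sigma_k^2+\mathrm{mmse}_k(s)},$$

where $\mathrm{mmse}_k(s)$ is the optimal error for $\mathsf r_k$ in the channel of Definition 2.

In (3) the minimum lies inside the expectation. This is what permits arbitrary priors, since different components of a mixture can have different effective sample sizes.

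At low noise the minimization can be carried out explicitly. Define the surplus of task $k$ and the total surplus by

$$w_k=\alpha_k-\pi_k,\qquad W=\sum_{k=1}^K\max(w_k,0).$$

**Theorem 3 (Surplus law).** Consider the common and individual support model with $\sigma_k=\sigma$ for all $k$, and let $\sigma\to0$.

(a) If $w_1<0$ or $W<\pi_0$, then $\liminf\epsilon^->0$.

(b) If $w_1>0$, $W>\pi_0$ and no $w_k$ is zero, then

$$\frac{\epsilon^\pm}{\sigma^2}\longrightarrow\frac{\alpha_1^2}{\alpha_1-\pi_1}\cdot\frac{W}{W-\pi_0}.$$

Each dataset first pays for its individual coefficients, and only its surplus counts toward the common ones. A source with negative surplus changes neither the threshold nor the constant.

## 4 Hyperparameter Selection Strategy

We now return to (1)–(2). We allow $\lambda_1,\kappa\ge0$, $\lambda_2>0$ and $\Delta\lambda\in[0,\infty]$. The value $\Delta\lambda=\infty$ restricts the second stage to the pretrained support. Write $\mathrm{err}=\|\hat r-r^{(1)}\|^2/N$.

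**Theorem 4 (Both modes of transfer can be necessary).** There are absolute constants $c_0,C_0,p_0>0$ with the following property. Take the common and individual support model with

$$K=2,\qquad\pi_2=p\in(0,p_0),\qquad\pi_0=pL,\qquad L=\log(1/p).$$

Fix $\alpha_1\in(0,1]$ and $\gamma>0$. If $\alpha_2$ is large enough and $\pi_1,\sigma_1,\sigma_2$ are small enough, the following hold with probability tending to one.

(a) If $\alpha_1\ge C_0\,p\log L$, some deterministic choice with $\kappa=1$ and $\Delta\lambda=\infty$ has $\mathrm{err}\le\gamma$.

(b) If $\alpha_1\le c_0\,pL$, all choices with $\kappa=0$ or $\Delta\lambda=0$ have $\mathrm{err}\ge c_0p$.

(c) If $\alpha_1\le c_0\,p$, all choices have $\mathrm{err}\ge c_0p$.

**The simplified strategies.** The lower bounds hold simultaneously over the hyperparameters, so they cover oracle tuning. Compared with tuning all four hyperparameters, using only one mode can cost a factor of order $L/\log L$ in target samples. At a fixed sample size it can cost an arbitrarily large factor in error.

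This does not contradict the synthetic comparisons of Okajima & Obuchi (2025), which all have $\pi_1=\pi_2$. Here $\pi_1\ll\pi_2$. The transferred values leave few coefficients to correct, and the transferred support says where to look for them.

**Distance from the optimum.** When $\pi_1<\alpha_1\le c_0p$ and $\alpha_2$ is large, Theorem 3 gives an optimal error of order $\sigma^2$. By (c), the error of the generalized Trans-Lasso stays bounded away from zero however it is tuned.

## 5 Conclusion

With Gaussian covariates, bounded signal-to-noise ratios and large datasets, the value of source data is governed by a variational problem for Gaussian denoising, whatever the relation between the tasks. In the proportional isotropic setting with finitely many tasks, the resulting error is attainable without knowing that relation.

Two limitations remain. The estimator of Theorem 2 comes from a minimax argument and has no running-time guarantee. At parameters where distinct minimizers coexist, we obtain two-sided bounds rather than a single value.

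## A Detailed derivation of Theorem 1

In this appendix, $C$ depends only on $B$. The symbol $o(1)$ denotes a quantity that vanishes as $m\to\infty$, uniformly in everything except $B$ and the small parameters $\eta,\rho,\theta$ introduced below. Note that $K\le M/m$ and $\sum_k\sqrt{M_k}\le M/\sqrt m$.

For vectors indexed by tasks, $|\cdot|$ is the $\ell_1$ norm and products are coordinatewise. We write $\mathbf 1_k$ for a unit vector and $\mathbf 1$ for the all-ones vector.

### A.1 Preliminaries

The experiment $Z(n,t)$ contains, for each task $k$:

- $n_k$ samples $(a,\langle a,X_k\rangle+\xi)$, with $a$ and $\xi$ standard Gaussian;
- the path $Y_k(u)=uX_k+\mathsf W_k(u)$ for $u\le t_k$, where $\mathsf W_k$ is a standard Brownian motion.

Let $p_x$ be its density given $X=x$, relative to its law at $x=0$, and let $p=\int p_x\,P(dx)$. Define

$$\imath(n,t)=\log\frac{p_X(Z)}{p(Z)},\qquad D_x(n,t)=\mathbb E[\imath(n,t)\mid X=x],\qquad I(n,t)=\mathbb ED_X(n,t).$$

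The endpoint of each path is sufficient, so $D_x(0,t)=D_x(t)$. Also $I(\mathbf M,0)=I(X;\mathcal D)$. Let $\mathrm{mmse}_k(n,t)\le B^2$ be the Bayes error for $X_k$, which is nonincreasing in $n$ and $t$. We use four facts.

**(F1)** For $n',t'\ge0$,
$$0\le D_x(n+n',t+t')-D_x(n,t)\le2B^2(|n'|+|t'|).$$
This follows from the chain rule and convexity of KL. Indeed, one sample, or one unit of time, has divergence $\|x_k-x_k'\|^2/2$ between $x$ and $x'$.

**(F2)** By Guo et al. (2005) and Payaró & Palomar (2009),
$$\partial_{t_k}I=\tfrac12\mathrm{mmse}_k,\qquad\partial_{t_l}\mathrm{mmse}_k=-\mathbb E\|\mathrm{Cov}(X_k,X_l\mid Z)\|_F^2 .$$

**(F3)** The gain $g_k(n,t)=I(n+\mathbf 1_k,t)-I(n,t)$ is nonincreasing in $n$ and $t$, because the observations are independent given $X$. The Gaussian maximum-entropy bound and Jensen's inequality give $g_k\le\frac12\log(1+\mathrm{mmse}_k)$.

**(F4)** Let $J$ be a finitely valued function of $X$, with $P_j=\mathbb P(J=j)>0$. A superscript $j$ refers to the prior conditioned on $J=j$. Then $p\ge P_j\,p^j$, and hence
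$$0\le\mathbb E[D_X(n,t)\mid J=j]-I^j(n,t)=\mathrm{KL}(p^j\|p)\le\log(1/P_j).$$

**Lemma 1.** Let $1\le h\le M$. For any family of at most $\exp(h)$ deterministic pairs $(n,t)$ with $|n|+|t|\le10M$,
$$\mathbb E\max|\imath(n,t)-D_X(n,t)|\le C\sqrt{hM}.$$

*Proof.* Let $v(x')$ be the vector of regression residuals at a candidate $x'$, with entries $\xi+\langle a,X_k-x'_k\rangle$. Write $\mathsf W_k(t_k)=\sqrt{t_k}z_k$. Then

$$\imath=-\frac{\|\xi\|^2}{2}-\log\int\exp\Big(-\frac{\|v(x')\|^2}2-\sum_k\Big[\frac{t_k}2\|X_k-x'_k\|^2+\sqrt{t_k}\langle z_k,X_k-x_k'\rangle\Big]\Big)P(dx').$$

Differentiating in the standard Gaussian variables $(a,\xi,z)$ gives

$$\|\nabla\imath\|^2\le C\Big(\int\|v(x')\|^2P(dx'\mid Z)+\|\xi\|^2+|t|\Big).$$

If $x'$ is drawn from the posterior, then $(x',Z)$ has the law of $(X,Z)$, so $v(x')$ is standard Gaussian. By Jensen and Cauchy–Schwarz, $\mathbb E\exp(u\|\nabla\imath\|^2)\le\exp(CuM)$ for $0\le u\le1/C$.

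Pisier (1986) proves $\mathbb E\exp(f-\mathbb Ef)\le\mathbb E\exp(\pi^2\|\nabla f\|^2/8)$ for integrable, locally Lipschitz functions $f$ of a standard Gaussian vector. Apply this given $X$, and then average over $X$. We obtain $\mathbb E\exp(\lambda(\imath-D_X))\le\exp(C\lambda^2M)$ for $|\lambda|\le1/C$. Summing over the family and both signs, with $|\lambda|=\sqrt{h/M}/C$, proves the lemma. ∎

**Lemma 2.** There is a concave nondecreasing function $\omega$, depending only on $B$ and with $\omega(0+)=0$, such that the following holds in every dimension. If $U$ is centered, $\|U\|\le2B$ and $e\in[-\frac12,C]$, then

$$I(U;\langle a,U\rangle+\xi\mid a)\ge\tfrac12\log(1+e)-\omega\big(\mathbb E\big|\|U\|^2-e\big|+\|\mathrm{Cov}\,U\|_F\big).$$

*Proof.* The deficit is bounded above. It therefore suffices to treat a sequence along which the argument of $\omega$ vanishes and $e$ converges, and then take a concave majorant. The limit $e_\infty$ of $e$ is nonnegative.

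For an independent copy $U'$ we have $\mathbb E\langle U,U'\rangle^2=\|\mathrm{Cov}\,U\|_F^2\to0$. So the characteristic function $\varphi_a$ of $\langle a,U\rangle$ given $a$ satisfies

$$\mathbb E\varphi_a(u)=\mathbb E\exp(-u^2\|U\|^2/2)\to\exp(-u^2e_\infty/2),$$
$$\mathbb E|\varphi_a(u)|^2=\mathbb E\exp(-u^2\|U-U'\|^2/2)\to\exp(-u^2e_\infty).$$

Thus the conditional law converges weakly, in probability, to $\mathcal N(0,e_\infty)$. Mutual information is weakly lower semicontinuous, and Fatou's lemma concludes. ∎

Define

$$V_x(n,\delta)=\min_{t>0}\,[D_x(0,\delta+t)+c(n,t)].$$

We have $\partial_tc=\frac12(1-\ell/t)$ and $\partial_\ell c=\frac12\log(\ell/t)$. By (F1), every minimizer satisfies $n_k/(1+4B^2)\le t_k\le n_k$. In particular $V_x(\mathbf M,0)=\min F_x$, so the next statement contains (3).

**Proposition 1.** Uniformly over $0\le\delta_k\le M_k$,
$$I(\mathbf M,\delta)=\mathbb EV_X(\mathbf M,\delta)+o(1)M.$$

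In A.2 and A.3, every experiment includes the additional time $\delta$, which we omit from the notation.

### A.2 The upper bound in Proposition 1

First fix any prior and a deterministic $t$ with $0<t_k\le M_k$. Replace the samples one by one, exchanging each sample of task $k$ for time $v=t_k/M_k$.

At a state $(n,u)$, put $q=\mathrm{mmse}_k(n,u)$ and $q'=\mathrm{mmse}_k(n,u+v\mathbf 1_k)$. By (F2) and (F3),

$$I(n+\mathbf 1_k,u)-I(n,u+v\mathbf 1_k)\le\tfrac12\log(1+q)-\tfrac v2q'\le c(1,v)+\tfrac12(q-q').$$

The last step uses $\sup_{q\ge0}[\frac12\log(1+q)-\frac v2q]=c(1,v)$.

Start the exchange from independent times $u_k$ uniform on $[0,\sqrt{M_k}]$. By monotonicity, the mean of $q-q'$ at each step is at most $B^2/\sqrt{M_k}$. Summing the steps and removing the initial times by (F1) gives

$$I(\mathbf M,0)\le I(0,t)+c(\mathbf M,t)+C\sum_k\sqrt{M_k}.\tag{5}$$

Now let $1/\rho$ be an integer. Let $J=t(X)$ minimize $D_X(0,t)+c(\mathbf M,t)$ over $t_k/M_k\in\{\rho,2\rho,\dots,1\}$. Restricting to this grid costs at most $C\rho M$, and $H(J)\le K\log(1/\rho)$.

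Apply (5) to each conditional prior with its own value of $t$, and use both sides of (F4). This gives $I(\mathbf M,0)\le\mathbb EV_X+(C\rho+o(1))M$, where $\rho$ is arbitrarily small.

### A.3 The lower bound in Proposition 1

Fix $\eta\in(0,1)$ and $\rho$ such that $\eta/\rho$ is a large integer. Set $\tau=\rho\mathbf M$ and $\Lambda=\prod_k\{\tau_k,2\tau_k,\dots\}$. For integer vectors $0\le n\le\mathbf M$, define

$$\ell=(1+\eta)\mathbf M-n,\qquad G(n)=\mathbb E\min_{t\in\Lambda}\,[D_X(n,t)+c(\ell,t)].$$

Taking $t=\eta\mathbf M$ shows that

$$G(\mathbf M)\le I(\mathbf M,0)+C\eta M.\tag{6}$$

We will remove almost all samples while increasing $G$ only slightly.

**Step 1: the contact point.** Fix $n$. Let $J=t=t(X)$ be the minimizer, with ties broken lexicographically, and put $e_k=\ell_k/t_k-1$.

Comparison with neighbouring lattice points, using (F1), gives $t_k\le\ell_k+\tau_k$ and $t_k+\tau_k\ge\ell_k/(1+4B^2)$. Since $\tau_k/\ell_k\le\rho/\eta$ is small,

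$$2\tau_k\le\ell_k/C\le t_k\le2\ell_k.\tag{7}$$

So $J$ takes at most $(4/\rho)^K$ values, and $H(J)=o(1)M$.

For a deterministic $u\in[0,\sqrt m]$, put $\tilde t=t+u\mathbf 1$. Let $\bar X_k$ and $\Gamma_k$ be the mean and covariance of $X_k$ given $J$ and $Z(n,\tilde t)$. Applying (F2) to each conditional prior gives $\int_0^{\sqrt m}\mathbb E\|\Gamma_k\|_F^2\,du\le B^2$. We can therefore fix $u$ so that

$$\sum_kM_k\,\mathbb E\|\Gamma_k\|_F\le BMm^{-1/4}.\tag{8}$$

Now use the minimality of $t$, Taylor's formula for $c$ with (7), and (F1) to pass from $t$ to $\tilde t$. For all $b\in\{-1,0,1\}^K$,

$$D_X(n,\tilde t+b\tau)-D_X(n,\tilde t)\ge\tfrac12\sum_kb_k\tau_ke_k-\beta,\qquad\beta=\frac{C\rho^2M}{\eta}+CK\sqrt m.\tag{9}$$

**Step 2: the errors are not too large on average.** Put $L_k=\|X_k-\bar X_k\|^2$. By (F4), (F2) and monotonicity,

$$\mathbb E[D_X(n,\tilde t)-D_X(n,\tilde t-\tau)]\ge\tfrac12\sum_k\tau_k\mathbb EL_k-H(J).$$

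Together with (9) for $b=-\mathbf 1$, this gives

$$\sum_k\tau_k\,\mathbb E(L_k-e_k)\le2\beta+o(1)M.\tag{10}$$

**Step 3: the errors are rarely too small.** For $b\in\{0,1\}^K$, let $Z_b$ and $\imath_b$ refer to $(n,\tilde t+b\tau)$. Let $\Delta Y_k$ and $\Delta\mathsf W_k$ be the increments over $[\tilde t_k,\tilde t_k+\tau_k]$. Set

$$\mathcal L_b(x)=\exp\sum_kb_k\big(\langle x_k,\Delta Y_k\rangle-\tau_k\|x_k\|^2/2\big),\qquad q_b=p(Z_0)\,\mathcal L_b(\bar X).$$

Given $J=j$, the function $q_b$ is a probability density for $Z_b$, so $q_b/p^j(Z_b)$ has conditional mean at most one. Since $p\ge P_j\,p^j$, Jensen's inequality yields

$$\mathbb E\max_b\log\frac{q_b}{p(Z_b)}\le K\log2+H(J).$$

Moreover, $p_X(Z_b)=p_X(Z_0)\mathcal L_b(X)$, which gives the identity

$$\imath_b-\imath_0=\sum_kb_k\Big(\frac{\tau_kL_k}{2}+\langle X_k-\bar X_k,\Delta\mathsf W_k\rangle\Big)+\log\frac{q_b}{p(Z_b)}.$$

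The absolute values of the Brownian terms have total mean at most $2B\sum_k\sqrt{\tau_k}$. Apply Lemma 1 to the at most $(8/\rho)^K$ possible values of $\tilde t+b\tau$. We obtain

$$\mathbb E\max_b\Big[D_X(n,\tilde t+b\tau)-D_X(n,\tilde t)-\tfrac12\sum_kb_k\tau_kL_k\Big]\le o(1)M.$$

Choose $b_k=\mathbb I[L_k<e_k]$ and use (9). Then $\sum_k\tau_k\mathbb E(e_k-L_k)_+\le2\beta+o(1)M$. Combining this with (8) and (10),

$$\sum_kM_k\Delta_k\le\Big(\frac{C\rho}{\eta}+o(1)\Big)M,\qquad\Delta_k:=\mathbb E|L_k-e_k|+\mathbb E\|\Gamma_k\|_F.\tag{11}$$

**Step 4: removing one sample.** Suppose $\sum_{k:n_k>0}M_k\ge\eta M$. By (11), some $k$ with $n_k>0$ has $\Delta_k\le\zeta:=C\rho/\eta^2+o(1)$.

The expected logarithmic loss of a predictive density is minimized by the true conditional density, which may use $J$. This gives the first inequality below. The second is (F3). The third is Lemma 2, applied to the posterior law of $X_k-\bar X_k$:

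$$\mathbb E[D_X(n,t)-D_X(n-\mathbf 1_k,t)]\ge\mathbb E\,g_k^J(n-\mathbf 1_k,t)\ge\mathbb E\,g^J_k(n,\tilde t)\ge\tfrac12\mathbb E\log(1+e_k)-\omega(\zeta).$$

On the other hand,
$$c(\ell_k+1,t_k)-c(\ell_k,t_k)\le\tfrac12\log(1+e_k)+\frac1{2\ell_k}.$$
Using $t(X)$ as a competitor in $G(n-\mathbf 1_k)$, we conclude that

$$G(n-\mathbf 1_k)\le G(n)+\omega(\zeta)+\frac1{2\eta m}.$$

**Step 5: conclusion.** Start from $\mathbf M$ and repeat Step 4 while its hypothesis holds. After at most $M$ steps we reach $n$ with $|n|\le\eta M$, so that $|\ell-\mathbf M|\le2\eta M$.

At this $n$, replace the minimizer $t_k$ by $t_kM_k/\ell_k$. By (F1), (7) and the homogeneity of $c$, we get $G(n)\ge\mathbb EV_X-C\eta M$. With (6),

$$I(\mathbf M,0)\ge\mathbb EV_X-\big(C\eta+\omega(\zeta)+o(1)\big)M.$$

Let $m\to\infty$, then $\rho\to0$, then $\eta\to0$. This proves Proposition 1. ∎

### A.4 From information to generalization error

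We now display $\delta$ again. Let $\underline h(x)$ and $\overline h(x)$ be the minimum and maximum of $\sum_{k\in\mathcal S}M_ke_k$ over $\mathcal E_\gamma(x)$. Take small parameters $\rho\ll\theta$, and put

$$\delta_k=\rho M_k\,\mathbb I[k\in\mathcal S],\qquad n^0_k=M_k-\lceil\theta M_k\rceil .$$

Let $n\in\{\mathbf M,n^0\}$, and parametrize $t_k=n_k/(1+e_k)$. The objectives defining $V_x(n,0)$ and $V_x(n,\delta)$ differ from $F_x(e)$ by at most $C(\theta+\rho+1/m)M$. Their minimizers therefore lie in $\mathcal E_\gamma(x)$ once these parameters are small.

Use each minimizer, shifted by $\pm\delta$, as a competitor in the other problem. Taylor's formula for $c$ gives

$$\tfrac\rho2\,\underline h(x)-C\rho^2M\le V_x(n,\delta)-V_x(n,0)\le\tfrac\rho2\,\overline h(x)+C\rho^2M.$$

By (F2),
$$\tfrac12\sum_k\delta_k\,\mathrm{mmse}_k(n,\delta)\le I(n,\delta)-I(n,0)\le\tfrac12\sum_k\delta_k\,\mathrm{mmse}_k(n,0).$$
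Proposition 1 with $n=\mathbf M$ now proves the lower bound in (4). With $n=n^0$ it gives

$$\sum_{k\in\mathcal S}M_k\,\mathrm{mmse}_k(n^0,\delta)\le\mathbb E\overline h(X)+(C\rho+o(1))M.\tag{12}$$

It remains to remove the side information $Y=Z(0,\delta)$. Add samples one at a time, going from $n^0$ to $\mathbf M$. By the chain rule, their conditional mutual informations with $Y$ sum to at most $I(X;Y)\le C\rho M$. Let $\chi_k$ be the smallest of these among the added samples of task $k$, and let $n^k$ be the state just before that sample. Then $\sum_kM_k\chi_k\le C\rho M/\theta$.

Consider the conditional laws $\nu$ and $\nu'$ of that sample's response, given its covariate $a$ and the earlier samples, with and without $Y$. Their means differ by the inner product of $a$ with the difference of the two posterior means. The mean square of this difference is therefore $\mathrm{mmse}_k(n^k,0)-\mathrm{mmse}_k(n^k,\delta)$.

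The squared difference is also at most $\|\nu-\nu'\|_1\int y^2\,d(\nu+\nu')$. By Cauchy–Schwarz, Pinsker's inequality and $\mathbb Ey^4\le C$, its mean is at most $C\sqrt{\chi_k}$. Monotonicity now gives

$$e_k^*\le\mathrm{mmse}_k(n^0,\delta)+C\sqrt{\chi_k},\qquad\sum_kM_k\sqrt{\chi_k}\le CM\sqrt{\rho/\theta}.$$

Combine this with (12), choosing first $\theta$, then $\rho$, then $m_0$. This proves Theorem 1. ∎

## B Derivation of the remaining results

### B.1 Proof of Theorem 2

Let $\Theta_N(\mu,\delta)$ be the compact set of arrays whose empirical law is within $W_2$-distance $\delta<\frac12$ of $\mu$. On this set the signal-to-noise ratios are bounded. Use the variables $s_k=t_k/(N\sigma_k^2)$, so that the denoising observations are $\sqrt{s_k}\,r^{(k)}+z_k$.

**Exchangeable priors.** Let $R$ have any exchangeable prior on $\Theta_N(\mu,\delta)$, and let $R'$ have i.i.d. rows of law $\mu$. Match the rows optimally and apply a common uniform permutation. This gives a coupling with $\mathbb E\|R-R'\|_F^2\le(2\delta^2+o(1))N$.

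Split the denoising noise into independent parts of variances $1-\delta$ and $\delta$, and attach them to $R'$ and $R-R'$ respectively. By data processing and subadditivity, the denoising informations satisfy

$$I_R(s)\le I_{R'}\Big(\frac s{1-\delta}\Big)+\frac{\max_ks_k}{2\delta}\,\mathbb E\|R-R'\|_F^2 .$$

The same holds with $R$ and $R'$ exchanged. Since $I_{R'}=Ni_\mu$ and $i_\mu$ is Lipschitz, we have $|I_R(s)/N-i_\mu(s)|\le C\delta+o(1)$ for bounded $s$.

The event $\{D_X>Ni_\mu(s)\}$ is permutation invariant, so the same estimate holds conditionally on it and on its complement. By (F4),
$$\mathbb E|D_X/N-i_\mu(s)|\le C\delta+o(1).$$
By (F1) and a finite net, $F_X/N$ approaches $\Psi_\mu$ uniformly, in mean, as $N\to\infty$ and then $\delta\to0$. Here $s_k=\alpha_k/(\sigma_k^2(1+e_k))$.

Since $\alpha_1\sigma_1^2(1+e_1)=\alpha_1^2/s_1$, Theorem 1 places the limiting Bayes generalization error in $[\epsilon^-(\mu),\epsilon^+(\mu)]$, uniformly over these priors.

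**Part (a).** Use the uniform prior on the row permutations of $R$. An equivariant estimator has constant risk on this orbit.

**Part (b).** By Wald's minimax theorem, the minimax squared error on the compact set $\Theta_N(\mu,\delta)$ is the supremum of the Bayes errors. By concavity and symmetry, exchangeable priors suffice. Hence the minimax generalization error is at most $\epsilon^+(\mu)+o(1)$ as $N\to\infty$ and then $\delta\to0$.

Enumerate the $W_2$-balls with rational radii and centers in a countable dense set. Hold out $h=\lfloor\sqrt N\rfloor$ target samples. For each of the first $N$ balls and each noise vector in $\{1/N,2/N,\dots,N\}^K$, take an estimator, based on the remaining data, that is minimax on that ball up to $1/N$. Take its values in the convex hull of the possible targets, and use zero if the ball contains no array. Return the candidate with the least held-out squared error.

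For any $\delta$, one fixed ball of the list eventually contains $R$ and lies within distance $\delta$ of $\mu$. Rounding the noise levels changes the law of the data by $o(1)$ in total variation. So some deterministically indexed candidate has limiting error arbitrarily close to, or below, $\epsilon^+(\mu)$.

Given the training data, the mean held-out error of candidate $i$ is $(\sigma_1^2+\mathrm{err}_i)Q_i$, where $Q_i\sim\chi^2_h/h$. For every $j$, the selected candidate therefore satisfies

$$\sigma_1^2+\mathrm{err}\le(\sigma_1^2+\mathrm{err}_j)\,\frac{Q_j}{\min_iQ_i}.$$

There are polynomially many candidates. Chi-square tail bounds and Cauchy–Schwarz show that the last ratio has conditional mean $1+o(1)$, uniformly in the training data. This proves (b).

**Part (c).** Orbit priors give the lower bound $\sup_{\mathcal C}\epsilon^-$. Applying (b) along convergent subsequences of nearly worst-case arrays gives the upper bound $\sup_{\mathcal C}\epsilon^+$.

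Let $s$ and $s'$ be minimizers of $\Psi_\mu$ at $\alpha_1<\alpha_1'$. Adding the two optimality inequalities gives $(\alpha_1'-\alpha_1)\log(s_1'/s_1)\ge0$. So $\epsilon^+/\alpha_1'^2$ at $\alpha_1'$ is at most $\epsilon^-/\alpha_1^2$ at $\alpha_1$. The open intervals with endpoints $\alpha_1^{-2}\sup_{\mathcal C}\epsilon^\pm$ are thus disjoint for distinct $\alpha_1$, and only countably many are nonempty. ∎

### B.2 Proof of Theorem 3

Let $T$ record whether a row is common, individual to a given task, or zero. Let $\mathsf Y_s$ be the output of the channel in Definition 2. The chain rule gives

$$2i_\mu(s)=\pi_0\log\Big(1+\sum_ks_k\Big)+\sum_{k\ge1}\pi_k\log(1+s_k)+2I(T;\mathsf Y_s),\qquad0\le I(T;\mathsf Y_s)\le\log(K+2).$$

Minimizers satisfy $\alpha_k/(1+\sigma^2)\le s_k\le\alpha_k/\sigma^2$. Put $u_k=\log s_k$, $\bar u=\max_ku_k$ and $H=\log\sigma^{-2}$. On this range, $2\Psi_\mu=H\sum_k\alpha_k+f(u)+O(1)$, where

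$$f(u)=\pi_0\bar u-\sum_kw_ku_k=(\pi_0-W)\bar u+\sum_{w_k>0}w_k(\bar u-u_k)+\sum_{w_k<0}|w_k|u_k .$$

If $W<\pi_0$, comparison with bounded $u$ forces $\bar u=O(1)$ at every minimizer. If $w_1<0$, lowering $u_1$ alone shows that $u_1=O(1)$. In both cases $\alpha_1^2/s_1$ is bounded below, which proves (a).

Under the hypotheses of (b), the same display forces $u_k=H+O(1)$ when $w_k>0$, and $u_k=O(1)$ otherwise. For $w_k>0$, put $v_k=\sigma^2s_k$.

As these $s_k$ tend to infinity, $I(T;\mathsf Y_s)$ increases to a limit depending only on the other coordinates. The convergence is locally uniform in those coordinates, because the functions are uniformly Lipschitz. So, up to $o(1)$ and terms not involving $v$, the function $2\Psi_\mu$ equals

$$\pi_0\log\sum_kv_k-\sum_kw_k\log v_k+\sum_kv_k,$$

where the sums run over $w_k>0$.

Since $W>\pi_0$, this function tends to infinity at the boundary of the positive orthant and at infinity. Its only critical point is $v_k=w_k(W-\pi_0)/W$. Hence $\sigma^2s_1\to w_1(W-\pi_0)/W$ for every choice of minimizers, which proves (b). ∎

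### B.3 Proof of Theorem 4

All statements below hold with probability tending to one. We use the following standard facts about an $h\times N$ standard Gaussian matrix $G$ (Foucart & Rauhut, 2013, Chapters 4, 6, 9 and 11).

**(G1)** If $N\ge2h$, then with probability at least $1-\exp(-ch)$, every $u$ satisfies $\|G^\top u\|_\infty\ge c\sqrt{\log(N/h)}\,\|u\|$.

**(G2)** On a fixed set of $2s$ columns, $G/\sqrt h$ has isometry constant at most $\frac12$, except with probability $2\exp(Cs-ch)$. If this holds for all sets of at most $2s$ columns within $S$, then for $z,v$ supported on $S$ with $v$ being $s$-sparse,

$$\|z-v\|\le Cs^{-1/2}(\|z\|_1-\|v\|_1)_++Ch^{-1/2}\|G(z-v)\| .$$

**The first stage.** Let $(A,y)$ be the stacked data, $\bar\alpha=\alpha_1+\alpha_2$ and $\theta=\lambda_1/\bar\alpha$. Let $\mathrm{soft}_\theta$ denote soft thresholding. The optimality condition for (1) is

$$\hat x^{\rm 1st}=\mathrm{soft}_\theta(r^{(2)}+d),\qquad d=\Big(I-\frac{A^\top A}{\bar\alpha}\Big)(\hat x^{\rm 1st}-r^{(2)})+\frac{A^\top(y-Ar^{(2)})}{\bar\alpha}.$$

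For large $\alpha_2$ we have $\|I-A^\top A/\bar\alpha\|\le C/\sqrt{\alpha_2}$. Optimality gives $\|A\hat x^{\rm 1st}\|\le\|y\|$, so $\|\hat x^{\rm 1st}\|\le C\sqrt N$. Also $\|A^\top(y-Ar^{(2)})\|\le C\sqrt{\alpha_2N}$. Therefore, uniformly in $\lambda_1$,

$$\|d\|^2\le CN/\alpha_2.\tag{13}$$

**Sparsity of the second stage.** Almost surely, every minimizer of (2), for all hyperparameters, has at most $M_1+1$ nonzero entries.

To see this, let $S$ be its support. The optimality condition puts a nonzero vector of the range of $(A^{(1)}_S)^\top$ in a subspace of dimension at most two. That subspace is determined by the signs of the minimizer and the zero set of $\hat x^{\rm 1st}$. If $|S|\ge M_1+2$, this has probability zero for each of the finitely many patterns.

**Parts (b) and (c).** Suppose $\alpha_1\le c_0pL$ and $\mathrm{err}<c_0p$. Call an index $i$ *bad* if $|\hat r_i-r_i^{(1)}|\ge\frac12$ or $|d_i|>\frac12$. By (13), at most $5c_0pN$ indices are bad when $\alpha_2$ is large. The sets

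$$B_0=\{i\in\mathcal I(0):r^{(1)}_i\in[1,2]\},\qquad B_2=\{j\in\mathcal I(2):r^{(2)}_j\ge3\}$$

have sizes at least $c_1pLN$ and $c_1pN$, for an absolute constant $c_1>0$.

For small $c_0$, some $i\in B_0$ is not bad and has $\hat x^{\rm 2nd}_i=0$. Then $\kappa\hat x_i^{\rm 1st}\ge\frac12$, which already excludes $\kappa=0$.

If $j\in B_2$ is not bad, then $r_j^{(2)}+d_j\ge\frac52\ge r_i^{(2)}+d_i$. By monotonicity of soft thresholding, $\kappa\hat x^{\rm 1st}_j\ge\frac12$. Since $r_j^{(1)}=0$, this forces $\hat x_j^{\rm 2nd}<0$. Thus $\hat x^{\rm 2nd}$ is negative on at least three quarters of $B_2$. If $\alpha_1\le c_0p$, this contradicts its sparsity, which proves (c).

If $\Delta\lambda=0$, let $u$ be the second-stage residual divided by $\lambda_2$. Then $\|(A^{(1)})^\top u\|_\infty\le1$, and this vector equals $-1$ on three quarters of $B_2$. Since $B_2$ is independent of $A^{(1)}$,

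$$\tfrac12|B_2|\le|\langle u,A^{(1)}\mathbf 1_{B_2}\rangle|\le2\|u\|\sqrt{\alpha_1|B_2|}.$$

By (G1), $\|u\|^2\le CN/\log(1/\alpha_1)$. For small $p$ we have $\log(1/\alpha_1)\ge L/2$. Hence $\alpha_1\ge c_2pL$ for an absolute constant $c_2>0$. Taking $c_0<c_2$ proves (b).

**Part (a).** Take $\kappa=1$, $\Delta\lambda=\infty$ and $\theta=\lambda_2=\beta$, with $\beta>0$ small. Assume $\sigma_1,\sqrt{\pi_1}\le\beta$. Let $S$ be the support of $\hat x^{\rm 1st}$ and $s=|\mathcal I(2)|$.

By (13), $S$ has at most $CN/(\alpha_2\beta^2)$ elements outside $\mathcal I(0)\cup\mathcal I(2)$. For large $\alpha_2$, all subsets of $S$ of size at most $2s$ therefore lie in a deterministic family of at most $\exp(CNp\log L)$ sets. By a union bound, (G2) applies on $S$ when $\alpha_1\ge C_0p\log L$.

Let $v=-\hat x^{\rm 1st}\mathbf 1_{\mathcal I(2)}$. It is $s$-sparse, supported on $S$, and satisfies $\|v\|_1\le CN$. For large $\alpha_2$, (13) gives

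$$\|r^{(1)}-\hat x^{\rm 1st}-v\|\le C\beta\sqrt N.$$

So $w=y^{(1)}-A^{(1)}(\hat x^{\rm 1st}+v)$ has norm at most $C\beta\sqrt N$. Optimality of $z=\hat x^{\rm 2nd}$ gives

$$\tfrac12\|w-A^{(1)}(z-v)\|^2+\beta(\|z\|_1-\|v\|_1)\le\tfrac12\|w\|^2 .$$

It follows that $\|z\|_1-\|v\|_1\le C\beta N$ and $\|A^{(1)}(z-v)\|\le C\sqrt{\beta N}$. By (G2), $\mathrm{err}\le C(p,\alpha_1)\,\beta$, which is at most $\gamma$ for small $\beta$. ∎
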